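\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{property}[theorem]{Property}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\New}{\mathsf{N}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\dcl}{\mathrm{dcl}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\true}{\mathit{true}}
\newcommand{\false}{\mathit{false}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\step}[1]{\par\medskip\noindent\emph{#1}}

\title{Free Combinations of Decomposable Theories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Djelloul proved that a decomposable theory is complete and that its
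first-order formulas can be solved. We extend this theorem to a strictly
larger class: the free combinations, over infinitely many generators, of
finitely many decomposable theories. The signatures are countable and
disjoint, and one-element models are excluded. In such a combination all the
operations act on one domain and can be nested at will. We give a complete
axiomatization and reduce every formula to a Boolean combination of
existential formulas. If the decompositions are computable, the reduction is
computable and the combination is decidable.

Completeness and, for effective components, decidability hold under a weaker
hypothesis, called \emph{boundedness}, on theories equipped with a generic
quantifier. This hypothesis is exact: an effective theory of this kind has a
decidable combination with the theory of finite or infinite trees, over an
infinite signature with a binary symbol, if and only if it is bounded. As an
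application, we decide the full first-order theory of terms built from free
function symbols, infinitely many free constants, and either exclusive or or
the operations of an abelian group.
\end{abstract}

\section{Introduction}

Trees are the basic data of logic programming, and their first-order theory
is well understood. A.~Malcev gave a decision procedure for finite trees
\citep{malcev}, and M.~Maher axiomatized the finite, rational and infinite
cases \citep{maher}. K.~Djelloul isolated a mechanism common to trees and to
several other domains, such as the additive rational numbers. He called the
theories which possess it \emph{decomposable}, proved that they are complete,
and solved their formulas with five rewriting rules \citep{dj}. Later solvers
treat trees with a finiteness predicate \citep{ddf} and with finitely
generated sorts \citep{zo}.

Constraints often involve several domains at once. K.~Djelloul and T.~Dao
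extended certain theories into trees \citep{dd}, and T.~Rybina and A.~Voronkov
combined trees with queues \citep{rv}. In these constructions the laws of the
second theory govern a separate sort or a distinguished part of the domain.
In a \emph{free combination}, each theory governs the whole domain. For trees
and rational numbers, one may form $f(x+f(y))-f(x)$, and the laws of addition
apply at every level. F.~Baader and K.~Schulz introduced this construction,
under the name of free amalgamated product, and showed that it preserves the
decidability of the \emph{positive} theory of quasi-free structures
\citep{bs}. S.~Kepser studied existential constraints with negation
\citep{kepser}.

For arbitrary first-order formulas there is an obstacle. R.~Treinen showed
that one associative and commutative symbol, together with free symbols,
already gives an undecidable theory \citep{treinen}. Decidability is known for
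terms modulo equations of restricted shapes, in particular shallow equations
and ground equations \citep{comon,chj,jkk}. Model theory provides other ways of
putting two theories on one domain \citep{winkler,hru}. They make solvable
many mixed systems which have no solution in terms, and so do not describe the
free combination.

We show that the theorem of Djelloul extends to free combinations. Throughout,
the signatures are countable and pairwise disjoint, models have at least two
elements, and the combination has infinitely many generators.
\begin{enumerate}
\item The free combination of decomposable theories $T_1,\dots,T_m$ has an
explicit complete axiomatization. Every formula is equivalent in it to a
Boolean combination of existentially quantified conjunctions of atomic
formulas and disequations between variables. If the decompositions are
computable, so is this form, and the combination is decidable (Theorems
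\ref{decb} and \ref{main}, Corollaries \ref{alg} and \ref{exist}).
\item The class so obtained contains the decomposable theories under
consideration, and the inclusion is strict (Property \ref{strict}).
\item The components need only be \emph{bounded} (Definition \ref{bounded}).
Formulas of the components then take the place of atomic formulas, and
decidability holds when the components are effective. For an effective theory
with atoms (Definition \ref{atoms}), boundedness is necessary and sufficient
for the decidability of its combination with trees having a binary symbol
(Theorem \ref{sharp}).
\item If the free algebras of countable rank of finitely many equational
theories are stable, and decidable with their generators named, then the free
algebra of countable rank of their union is decidable (Theorem \ref{equ}).
This covers exclusive or and abelian groups together with free symbols, for
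which we know of no earlier decision procedure for the full theory.
\end{enumerate}

The conclusion of \citet{dj} proposes to enlarge the decomposable class by
means of a counting quantifier. Such a quantifier appears here: the quantified
variables of our solved formulas have a bounded number of values, where those
of Djelloul have at most one. We use his theorem inside each decomposable
component, and the new work concerns the interaction of the components.

Several tools are borrowed. Our generic quantifier is the freshness quantifier
of \citet{gp}. Confined sets are modelled on the confined configurations of
free projective planes \citep{hall,hp}, and the use of closed sets follows the
method of \citet{hru}. The boundedness condition and the covering property
derived from it (Property \ref{cover}) are the main new ingredients.

Section 2 fixes the notation and recalls the decomposable theories. Section 3
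introduces the bounded theories and proves that they include the decomposable
ones. Section 4 contains the main theorem. Section 5 applies it to trees and
shows that its hypothesis is exact. A short discussion ends the paper.

\section{Formal preliminaries}

\subsection{Expression}

All signatures are countable, and they are computable whenever we speak of
algorithms. A \emph{flat} formula is one of $\true$, $\false$, $x=y$,
$x=f\bar y$, $r\bar y$. By adding quantified variables, we can make all the
atomic subformulas of a formula flat. As in \citet{dj}, \emph{wnfv} stands for
``without new free variables''.

The quantifiers $\exists?\bar x$, $\exists!\bar x$, $\exists^{\le n}\bar x$ and
$\exists^{\ge n}\bar x$ say that the vector $\bar x$ has at most one, exactly
one, at most $n$ and at least $n$ values. The formula $\dist(\bar z)$ says that
the entries of $\bar z$ are pairwise distinct.

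\subsection{Model and theory}

We write $\dcl(B)$ for the set of elements definable with parameters in $B$,
and $Bc$ for $B\cup\{c\}$. A formula $\varphi(\bar x,\bar y)$ has the
\emph{order property} if for every $n$ there are vectors $\bar a_j,\bar b_l$
$(1\le j,l\le n)$ such that $\varphi(\bar a_j,\bar b_l)$ holds exactly when
$l\le j$. The formulas without this property are closed under Boolean
combinations. A complete theory is \emph{stable} if no formula has the order
property. We refer to \citet{hodges} for these notions and for saturation. The
following is a standard consequence of compactness.

\begin{property}\label{sep}
Let $T$ be a theory, $\Phi$ a set of formulas with free variables among
$\bar x$, and $\psi(\bar x)$ a formula. Suppose that any two vectors, taken in
$\aleph_1$-saturated models of $T$, which agree on $\Phi$ also agree on $\psi$.
Then $\psi$ is equivalent in $T$ to a Boolean combination of members of $\Phi$.
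\end{property}

\subsection{Decomposable theory}

Let $T$ be a consistent theory. Let $A$ be a set of conjunctions of atomic
formulas which is closed under conjunction and contains a wnfv equivalent of
each flat formula. We call $\exists\bar x\,\alpha$ \emph{basic} if
$\alpha\in A$.

\begin{definition}[{\citealp[Definition 3.3.1]{dj}}]\label{dec}
The theory $T$ is \emph{decomposable} if, for some such $A$, there are a set
$\Psi$ of formulas in one variable and sets $A',A'',A'''$ of basic formulas
with the following properties.
\begin{itemize}
\item[(D1)] For each basic $\exists\bar x\,\alpha$ there are
$\exists\bar x'\alpha'\in A'$, $\exists\bar x''\alpha''\in A''$ and
$\exists\bar x'''\alpha'''\in A'''$ such that, for every $\psi$, the formula
$\exists\bar x(\alpha\wedge\psi)$ has the wnfv equivalent
\[
\exists\bar x'(\alpha'\wedge\exists\bar x''(\alpha''\wedge
\exists\bar x'''(\alpha'''\wedge\psi))).
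\]
\item[(D2)] If $\exists\bar x'\alpha'\in A'$, then
$T\models\exists?\bar x'\alpha'$. For each of its free variables $y$, either
$T\models\exists?y\bar x'\alpha'$, or $\exists\bar x'\alpha'$ implies $\psi(y)$
for some $\psi\in\Psi$.
\item[(D3)] If $\exists\bar x''\alpha''\in A''$, $x$ is in $\bar x''$ and
$\Psi_0\subseteq\Psi$ is finite, then for all values of the other variables,
infinitely many values of $x$ satisfy $\alpha''$ and no member of $\Psi_0$.
\item[(D4)] If $\exists\bar x'''\alpha'''\in A'''$, then
$T\models\exists!\bar x'''\alpha'''$.
\item[(D5)] A member of $A'$ without free variables is $\true$ or $\false$.
\end{itemize}
\end{definition}

We make explicit two conventions on which the proofs of \citet{dj} rely. The
decomposition does not depend on $\psi$, apart from the names of auxiliary
variables, and $\alpha''$ is $\true$ when $\bar x''$ is empty. We say that
\emph{the decompositions are computable} if (D1) and the translation of flat
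formulas into $A$ can be carried out by algorithms.

\begin{theorem}[{\citealp[3.3.2, 3.3.4 and 4.4.1]{dj}}]\label{djthm}
A decomposable theory is complete. Each basic formula has a wnfv equivalent in
$A'$, and each formula is equivalent to a wnfv Boolean combination of members
of $A'$. This combination is computable if the decompositions are.
\end{theorem}

\section{Bounded theory}

\subsection{The generic quantifier}

\begin{definition}\label{atoms}
A \emph{theory with atoms} is a complete theory $T$ together with a countable
model $M$, called its \emph{free model}, an infinite set $H\subseteq M$ of
\emph{atoms}, and a finite set $\supp(a)\subseteq H$ for each $a\in M$. The
support of a vector is the union of the supports of its entries. We require
$\supp(h)=\{h\}$ for $h\in H$, and the following two conditions.
\begin{itemize}
\item[(F1)] For each formula $\varphi(\bar x,z)$ there is a first-order formula
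with free variables among $\bar x$, written $\New z\,\varphi$, such that
\[
M\models\varphi(\bar a,h)\leftrightarrow(\New z\,\varphi)(\bar a)
\qquad\text{whenever } h\in H\setminus\supp(\bar a).
\]
\item[(F2)] If $\varphi(\bar a,\bar y)$ has a solution in $M$ and
$S\subseteq H$ is infinite, it has a solution whose support is contained in
$\supp(\bar a)\cup S$.
\end{itemize}
The theory is \emph{effective} if $T$ is decidable and $\New z\,\varphi$ can be
computed from $\varphi$. A formula $\varphi$ is \emph{thin in $z$} if
$T\models\neg\New z\,\varphi$.
\end{definition}

Evaluation at atoms outside the support of the parameters gives the following
rules, up to equivalence in $T$. The quantifier $\New z$ preserves
implications and commutes with the Boolean connectives and with substitutions
among the other variables. It does not affect formulas in which $z$ is not
free. Moreover
\[
\New z\,\varphi\rightarrow\exists z\,\varphi,\qquad
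\neg\New z\,(z=x),\qquad
\New z\New z'\varphi\leftrightarrow\New z'\New z\,\varphi ,
\]
where the last rule is checked with two distinct atoms. In particular
$\varphi\wedge\neg\New z\,\varphi$ is thin in $z$, and so is every formula
which implies a formula thin in $z$.

In any model of $T$, call $c$ \emph{generic over} a set $B$ if
$\varphi(\bar b,c)\leftrightarrow(\New z\,\varphi)(\bar b)$ holds for all
formulas $\varphi$ and all $\bar b$ in $B$.

\begin{property}\label{gen}
\begin{enumerate}
\item The elements generic over $B$ lie outside $B$ and have the same type
over $B$. They exist if $B$ is countable and the model is
$\aleph_1$-saturated.
\item An element $c$ is not generic over $B$ if and only if $\theta(\bar b,c)$
holds for some $\bar b$ in $B$ and some $\theta(\bar x,z)$ thin in $z$.
\item If $c$ is generic over $B$ and $c'$ is generic over $Bc$, then $c$ is
generic over $Bc'$.
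\end{enumerate}
\end{property}

\begin{proof}
The rules show that the formulas required of a generic element form a complete
consistent type, which contains $z\ne b$ for each $b\in B$. This gives the
first point. For the second, use $\varphi\wedge\neg\New z\,\varphi$. For the
third, $\varphi(\bar b,c,c')$ is equivalent in turn to
$(\New z\New z'\varphi)(\bar b)$, to $(\New z'\New z\,\varphi)(\bar b)$ and to
$(\New z\,\varphi)(\bar b,c')$.
\end{proof}

Most free models come from a symmetry. Call $(M,H)$ \emph{symmetric} if the
permutations of $H$ act on $M$ by automorphisms which extend them, and each
$a\in M$ is fixed by all the permutations which fix some finite set pointwise.
There is then a least such set \citep{gp}, and we take it as $\supp(a)$.
Condition (F2) holds, because a permutation fixing $\supp(\bar a)$ can move the
remaining atoms of a solution into $S$. Also, $\varphi(\bar a,h)$ has the same
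truth value for all atoms $h\notin\supp(\bar a)$. Thus (F1) only asks that this
value be definable.

\subsection{Bounded theory}

A \emph{ladder over $\bar c$} is a sequence
$\bar b_1,h_1,\dots,\bar b_n,h_n$ in $M$ such that, for every $j$,
\[
h_j\in H\setminus\supp(\bar c,\bar b_1,h_1,\dots,\bar b_{j-1},h_{j-1},\bar b_j).
\]
Induction on $n$, using (F1), gives the following.

\begin{property}\label{ladder}
Let $\chi$ have parameters $\bar c$. The formula
$\exists\bar y_1\New z_1\dots\exists\bar y_n\New z_n\,\chi$ holds in $M$ if and
only if some ladder over $\bar c$ satisfies $\chi$. In that case the atoms
$h_j$ can be chosen outside any given finite set.
\end{property}

\begin{definition}\label{bounded}
A theory with atoms is \emph{bounded} if, for every formula
$\theta(\bar x,\bar y,z)$ thin in $z$, there is an $n$ for which the following
sentence is false:
\[
\Lambda_n(\theta):\qquad
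\exists\bar y_1\New z_1\dots\exists\bar y_n\New z_n\,\exists\bar x\;
\bigwedge_{j=1}^n\theta(\bar x,\bar y_j,z_j).
\]
\end{definition}

If a ladder and a vector $\bar a$ satisfy all the $\theta(\bar a,\bar b_j,h_j)$,
then the $h_j$ are distinct members of $\supp(\bar a)$. Informally, boundedness
says that a fixed formula can extract only a bounded number of atoms from
$\bar a$, even with the help of vectors $\bar b_j$ chosen before them. The
supports themselves may be arbitrarily large. In an effective bounded theory,
a suitable $n$ is found by testing $\Lambda_1(\theta),\Lambda_2(\theta),\dots$

\begin{property}\label{stab}
A stable theory with atoms is bounded.
\end{property}

\begin{proof}
Let $\theta$ be thin in $z$, and let a ladder witness $\Lambda_n(\theta)$. Put
$S=H\setminus\{h_1,\dots,h_n\}$. For each $j$, (F2) gives a vector $\bar a_j$
which satisfies $\theta(\bar a_j,\bar b_l,h_l)$ for all $l\le j$ and has its
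support in $\supp(\bar b_1,h_1,\dots,\bar b_j,h_j)\cup S$. For $l>j$ we have
$h_l\notin\supp(\bar a_j,\bar b_l)$, so $\theta(\bar a_j,\bar b_l,h_l)$ is
false. If this happens for every $n$, then $\theta$ has the order property.
\end{proof}

\subsection{Decomposable theories are bounded}

\begin{theorem}\label{decb}
Let $T$ be a decomposable theory whose models have at least two elements.
\begin{enumerate}
\item $T$ has a free model whose atoms satisfy no formula of $\Psi$. It is
effective if the decompositions are computable.
\item If $\varphi(\bar x,\bar y)$ is basic, the sets defined by
$\varphi(\bar x,\bar b)$ and $\varphi(\bar x,\bar c)$ are equal or disjoint.
\item $T$ is stable, and hence bounded.
\end{enumerate}
\end{theorem}

\step{Proof, first part: new elements.}
We work in an $\aleph_1$-saturated model $C$. Call $c$ \emph{new} over a
countable set $B$ if $c\notin\dcl(B)$ and $c$ satisfies no formula of $\Psi$.
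By (D2), a member of $A'$ is false as soon as the value of one of its free
variables is new over the values of the others. Given $\varphi(\bar x,z)$,
write it as a Boolean combination of members of $A'$, and replace by $\false$
those in which $z$ is free. Call the result $\New z\,\varphi$. Then
\begin{equation}\label{new}
\varphi(\bar a,c)\leftrightarrow(\New z\,\varphi)(\bar a)
\qquad\text{whenever $c$ is new over $\bar a$.}
\end{equation}

Take for $\psi$ in (D1) the formula $\bar x=\bar v$, with $\bar v$ fresh. We
see that the variables of $\bar x$ occur among $\bar x'\bar x''\bar x'''$, and
that the solutions of $\alpha$ are the restrictions to $\bar x$ of the
solutions of $\alpha'\wedge\alpha''\wedge\alpha'''$. If $\bar x''$ is empty,
there is at most one solution. Hence $\bar x''$ is not empty in the
decomposition of $\exists x\,\true$. By (D3) and saturation, new elements exist
over every countable set. For the same reason, in any member of $A''$ with
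$\bar x''$ not empty, $\alpha''$ is satisfied by some value of the last
variable of $\bar x''$ which is new over the values of the other variables. By
(\ref{new}), it is satisfied by every such value.

Choose $H=\{h_0,h_1,\dots\}$ with each $h_n$ new over its predecessors. A
member of $A'$ which has free variables is false at distinct elements of $H$,
as we see by considering the element of largest index. Thus all vectors of
distinct elements of $H$ of a given length have the same type. In particular,
each element of $H$ is new over any finite set of the others. Put $M=\dcl(H)$.

\step{Proof, second part: new solutions.}
Let $\exists\bar x\,\alpha(\bar x,\bar y)$ and $\beta(\bar x,\bar y)$ be basic.
Decompose the first formula, and let $\beta'\in A'$ be a wnfv equivalent of
$\exists\bar x'''(\alpha'''\wedge\beta)$.

Suppose that $\bar b\in\dcl(S)$, with $S\subseteq H$ finite, and that
$\alpha(\bar x,\bar b)$ has a solution in $C$. Then $\bar x'$ has a unique
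value, which lies in $\dcl(\bar b)$. Give the variables of $\bar x''$ distinct
values in $H\setminus S$. By the first part $\alpha''$ holds, and (D4)
determines $\bar x'''$. We obtain a solution of $\alpha(\bar x,\bar b)$ in $M$,
which we call a \emph{new solution}. One of two cases occurs, and the case does
not depend on $\bar b$.
\begin{itemize}
\item[(a)] Some variable of $\bar x''$ is free in $\beta'$. Then $\beta$ is
false at every new solution.
\item[(b)] No variable of $\bar x''$ is free in $\beta'$. Then, for each
$\bar b$, the formula $\beta$ has the same truth value at all solutions of
$\alpha(\bar x,\bar b)$.
\end{itemize}

\step{Proof, third part: conclusion.}
Suppose that $\alpha\wedge\bigwedge_l\neg\beta_l$, with the $\beta_l$ basic and
parameters in $M$, has a solution in $C$. By (a) and (b), a new solution of
$\alpha$ satisfies it. Theorem \ref{djthm} and the Tarski--Vaught test now show
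that $M$ is an elementary submodel of $C$.

Each permutation of $H$ is elementary and extends uniquely to an automorphism
of $\dcl(H)$. So $(M,H)$ is symmetric. All but finitely many atoms are new over
a given vector of $M$, so (\ref{new}) gives (F1). Effectiveness follows from
Theorem \ref{djthm}. This proves the first point.

For the second, let $\varphi=\exists\bar w\,\alpha(\bar x,\bar w,\bar y)$ be
satisfiable. Apply the second part to $\exists\bar x\bar w\,\alpha$ and
$\beta=\varphi(\bar x,\bar y^*)$, with parameters $\bar y\bar y^*$. When
$\bar y$ and $\bar y^*$ have the same value, $\beta$ is true at the new
solutions. So we are in case (b). Hence, if the set defined by
$\varphi(\bar x,\bar c)$ meets the set defined by $\varphi(\bar x,\bar b)$, it
contains it. By symmetry the two sets are equal.

It follows that no basic formula has the order property. By Theorem
\ref{djthm}, $T$ is stable, and Property \ref{stab} applies.\qed

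\medskip
From now on a decomposable theory is always equipped with this free model. The
second point is the form that stability takes in Palyutin's work on reduced
products; see \citet[Theorem 2.10]{dfv}. The third shows that the ordered
theories mentioned in the introduction of \citet{dj} do not satisfy Definition
\ref{dec}. They can still be used as components, on a part of the domain, as in
the first example below.

\subsection{Simple theories with atoms}

\begin{example}
Let $M$ be the disjoint union of a countable relational structure $M_0$, named
by a predicate, and a countably infinite set $H$. Then $(M,H)$ is symmetric,
and $\New z\,\varphi$ says that $\varphi$ holds for some $z$ outside $M_0$ and
different from the other variables. Supports have at most one element, so
$\Lambda_n(\theta)$ is false when $n$ exceeds the length of $\bar x$. The theory
is therefore bounded. It is effective if $M_0$ has a decidable theory, for
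instance if $M_0$ is a real closed field. Thus a bounded theory need not be
stable.
\end{example}

\begin{example}\label{skolem}
Let $M$ be the positive integers under multiplication, and $H$ the primes. Here
$\New z\,\varphi$ says that $\varphi$ holds for some prime $z$ which divides
none of the other variables. The theory is Skolem arithmetic, which is
decidable, so it is effective. It is not bounded: the formula ``$z$ is a prime
dividing $x$'' is thin in $z$ and satisfies every $\Lambda_n$.
\end{example}

\section{Solving first-order formulas in a free combination}

Let $T_1,\dots,T_m$, with $m\ge2$, be theories with atoms in pairwise disjoint
signatures $L_1,\dots,L_m$. Let $M_1,\dots,M_m$ be their free models. A formula
is \emph{pure} if it is an $L_i$-formula for some $i$; it may contain
quantifiers. For an $L_i$-formula, the quantifier $\New$ and thinness refer to
$T_i$. We say \emph{$i$-generic} for generic in the sense of $T_i$.

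\subsection{Free combination}

\begin{definition}
A \emph{free combination} is a structure $D$ for $L_1\cup\dots\cup L_m$ whose
$L_i$-reduct is, for each $i$, a copy of $M_i$, with atoms $H_i$ and supports
$\supp_i$, and which satisfies the following conditions.
\begin{itemize}
\item[(C1)] Each element belongs to $H_i$ for all $i$, with at most one
exception.
\item[(C2)] The set $\bigcap_iH_i$ of \emph{generators} is infinite.
\item[(C3)] The relation $\prec$ is well founded, where $h\prec a$ means that
$a\notin H_i$ and $h\in\supp_i(a)$ for some $i$.
\end{itemize}
\end{definition}

Thus an element built in one theory is an atom for all the others. This is the
construction of \citet{bs}, stated in terms of supports.

\begin{property}
A free combination exists.
\end{property}

\begin{proof}
We build a growing finite set together with an injection of it into each $M_i$.
To \emph{add} an element $a\in M_i$ which is not yet in the image, we create a
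point and send it to $a$ in $M_i$ and to an unused atom in every other $M_j$.
Treat all the elements $a$ of all the $M_i$ in turn. At each turn, add the
missing atoms of $\supp(a)$, then $a$ if it is missing, then one more unused
atom. In the limit the injections are bijections, along which we transport the
structures. Conditions (C1) and (C2) are clear. If $h\prec a$, then $h$ was
created before $a$, which gives (C3).
\end{proof}

Fix a free combination $D$. Call $W\subseteq D$ \emph{transitive} if
$\supp_i(a)\subseteq W$ for all $a\in W$ and all $i$. By K\"onig's lemma, every
finite set is contained in a finite transitive set. Fix also a linear order $<$
on $D$ which extends $\prec$. Every member of $\supp_i(a)$ is then at most $a$.

\subsection{Solved formula}

For the rest of Section 4, the theories $T_i$ are bounded. A bound is called
\emph{uniform} if it depends only on the given formulas and on the theories
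$T_i$ with their generic quantifiers, and can be computed from the formulas
when the $T_i$ are effective.

\begin{definition}
A formula is \emph{confined in $\bar z$} if it has the form
\[
\rho(\bar x,\bar z)=\dist(\bar z)\wedge\varphi_1(\bar x,\bar z)\wedge\dots
\wedge\varphi_m(\bar x,\bar z),
\]
where $\varphi_i$ is an $L_i$-formula and, for each variable $z$ of $\bar z$,
at least two of the $\varphi_i$ are thin in $z$. We call $\varphi_i$ the
\emph{$i$-th component} of $\rho$. A \emph{solved formula} is a formula
$\exists\bar z\,\rho$ with $\rho$ confined in $\bar z$.
\end{definition}

The vector $\bar z$ may be empty, so pure formulas count as solved. A confined
formula remains confined when its components are strengthened.

\begin{property}\label{acyclic}
If $\rho(\bar z)$ is confined in a nonempty vector $\bar z$ and has no other
free variables, then $D\models\neg\exists\bar z\,\rho$.
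\end{property}

\begin{proof}
Let $h$ be the greatest entry of a solution. By (C1), $h\in H_i$ for some $i$
such that $\varphi_i$ is thin in the variable of $h$. But $h$ is outside the
$i$-support of the other entries, which contradicts (F1).
\end{proof}

The next property replaces the quantifier $\exists?$ of condition (D2).

\begin{property}\label{finite}
If $\rho(\bar x,\bar z)$ is confined in $\bar z$, there is a uniform bound $n$
such that $D\models\forall\bar x\,\exists^{\le n}\bar z\,\rho$.
\end{property}

\begin{proof}
Let $s$ be the length of $\bar z$; we may assume $s\ge1$. Fix a value $\bar a$
of $\bar x$. Each solution enumerates a set of $s$ elements, and each such set
comes from at most $s!$ solutions. By the sunflower lemma \citep{er}, among
more than $s!\,(t-1)^s$ sets of size $s$ there are $t$ sets whose pairwise
intersections all equal one set $R$. So, if there are enough solutions, we find
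as many as we wish whose sets have this form. Their parts outside $R$, the
\emph{petals}, are nonempty and pairwise disjoint.

For each of these solutions, let $h$ be the greatest element of its petal. By
(C1), choose $i$ such that $h\in H_i$ and $\varphi_i$ is thin in the variable
of $h$. At the cost of dividing the number of solutions by at most
$m\cdot s\cdot s!$, we may assume that $i$, the position of $h$ and the
position of each element of $R$ are the same for all of them.

Number the remaining solutions so that $h_1<\dots<h_p$, and let $\bar b_j$ list
the rest of the $j$-th petal. Every entry of
$\bar b_1,h_1,\dots,\bar b_{j-1},h_{j-1},\bar b_j$ is smaller than $h_j$, and
so is every member of its $i$-support. We therefore have a ladder of length $p$
over the empty vector. Regard $\varphi_i$ as a formula $\theta$ whose three
groups of variables receive $(\bar a,R)$, $\bar b_j$ and $h_j$. By Property
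\ref{ladder}, $\Lambda_p(\theta)$ is true. Only finitely many formulas $\theta$
arise from $\rho$ in this way. Boundedness thus gives a uniform bound on $p$,
and hence on the number of solutions.
\end{proof}

We now consider a universal quantifier whose variable is seen by only one of
the theories. Fix an index $i$. An \emph{$i$-family} is a finite list of
formulas $\rho_l(\bar x,y,\bar z_l)$, confined in $\bar z_l$, in which $y$
occurs only in the $i$-th component. Write
\[
\rho_l=\gamma_l(\bar x,y,\bar z_l)\wedge\sigma_l(\bar x,\bar z_l),
\]
where $\gamma_l$ is the $i$-th component. Given a value $\bar a$ of $\bar x$,
an \emph{instance} is a pair $(l,\bar c)$ such that $\sigma_l(\bar a,\bar c)$
holds. It \emph{covers} the elements $b$ such that $\gamma_l(\bar a,b,\bar c)$
holds.

\begin{property}\label{cover}
For each $i$-family there is a uniform bound $n$ such that, for every $\bar a$
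in $D$, if the instances cover $D$, then at most $n$ of them suffice to
cover $D$.
\end{property}

\step{Proof, first part: a finite cover.}
Suppose that the instances cover $D$. Let $W$ be a finite transitive set
containing $\bar a$. We show that the instances with entries in $W$ cover $D$.

To be covered by none of these finitely many instances is an $L_i$-condition
with parameters in $W$. If it has a solution, then by (F2) it has a solution
$b$ such that $\supp_i(b)$ consists of members of $W$ and generators. Some
instance $(l,\bar c)$ covers $b$. Let $k$ be the greatest entry of $\bar c$
outside $W$. For every index $j$, the element $k$ is outside the $j$-support of
$\bar a$ and of the other entries of $\bar c$.

Two components of $\rho_l$ are thin in the variable of $k$. If the $j$-th is
one of them and $j\ne i$, then (F1) forces $k\notin H_j$. By (C1) this can
happen for only one $j$. So it happens for exactly one $j\neq i$, the other
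thin component is $\gamma_l$, and $k\in H_i$. Now (F1) gives $k\in\supp_i(b)$.
This is impossible, since $k$ is neither in $W$ nor a generator.

\step{Proof, second part: a uniform bound.}
The size of $W$ depends on $\bar a$, and we must remove this dependence.
Consider all the pairs formed by an index $l$ and a variable of $\bar z_l$ in
which $\gamma_l$ is thin. For each pair, rename this variable $z$ in
$\gamma_l$, and rename the other variables of $\bar z_l$ as distinct members of
a fixed, sufficiently long vector $\bar w$. Let $\theta(\bar xy,\bar w,z)$ be
the disjunction of the resulting formulas. It is thin in $z$. Choose $n_0$ such
that $\Lambda_{n_0}(\theta)$ is false.

For an $L_i$-formula $\chi(y)$ with parameters, put
\[
Q_t[\chi]\;=\;\exists\bar w_1\New u_1\dots\exists\bar w_t\New u_t\,\exists y\,
\Bigl(\chi(y)\wedge\bigwedge_{j=1}^t\theta(\bar ay,\bar w_j,u_j)\Bigr).
\]
Thus $Q_0[\chi]$ is $\exists y\,\chi$, and $Q_{n_0}[\chi]$ is false by Property
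\ref{ladder}. For a finite set $R$ of instances, let $Y_R(y)$ be the
$L_i$-formula which says that no member of $R$ covers $y$. We prove the
following statement.
\begin{quote}
If $Q_{t+1}[Y_R]$ is false, there is a set of instances $R'\supseteq R$, of
size uniformly bounded in terms of $|R|$ and $t$, such that $Q_t[Y_{R'}]$ is
false.
\end{quote}
Starting from $R=\emptyset$ and applying it $n_0$ times, we obtain a set of
uniformly bounded size which covers $D$.

Put $\chi_l(\bar z_l)=Q_t[Y_R\wedge\gamma_l(\bar a,y,\bar z_l)]$. Call an
instance $(l,\bar c)$ \emph{relevant} if $\chi_l(\bar c)$ holds. Let $Z_l$ be
the set of variables of $\bar z_l$ in which $\gamma_l$ is thin. For $z\in Z_l$,
the formula $\New z\,\chi_l$ is false for all values of the other variables of
$\bar z_l$. Otherwise these values and $z$ would supply one more pair
$\exists\bar w\New u$ at the front of the prefix, and $Q_{t+1}[Y_R]$ would be
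true. Every relevant instance therefore satisfies
\[
\sigma_l\wedge\Bigl(\chi_l\wedge\bigwedge_{z\in Z_l}\neg\New z\,\chi_l\Bigr).
\]
Replace $\bar a$ and the entries of $R$ by variables. The part in parentheses
is thin in each $z\in Z_l$, so the whole formula is confined in $\bar z_l$. For
given $t$ and $|R|$, there are only finitely many such formulas, and they can
be listed. Property \ref{finite} thus bounds uniformly the number of relevant
instances. Let $R'$ be $R$ together with all of them.

Suppose that $Q_t[Y_{R'}]$ is true. By Property \ref{ladder}, it is witnessed
by a value $b$ of $y$ and a ladder, over $\bar a$ and the entries of $R'$, in
which the values of the $u_j$ lie outside $W$. By the first part, $b$ is
covered by an instance $(l,\bar c)$ with entries in $W$. Since
$\supp_i(\bar c)\subseteq W$, the same sequence is a ladder over $\bar a$,
$\bar c$ and the entries of $R$. Hence $\chi_l(\bar c)$ holds, and
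$(l,\bar c)\in R'$. This contradicts $Y_{R'}(b)$.\qed

\subsection{The axioms}

Let $T^*$ be the theory with the following axioms.
\begin{itemize}
\item[(A1)] The sentences of $T_1,\dots,T_m$.
\item[(A2)] The sentences $\neg\exists\bar z\,\rho$ of Property \ref{acyclic}.
\item[(A3)] The sentences $\forall\bar x\,\exists^{\le n}\bar z\,\rho$ of
Property \ref{finite}.
\item[(A4)] For each $i$ and each $i$-family, with the bound $n$ of Property
\ref{cover}, the sentence: for all $\bar x$, if
$\forall y\bigvee_l\exists\bar z_l\,\rho_l$, then there are at most $n$
instances which together cover every $y$.
\end{itemize}
These are first-order sentences, and they hold in every free combination. If
the $T_i$ are effective, $T^*$ is recursively enumerable.

Let $B$ be a subset of a model of $T^*$. A finite set $K$ is \emph{confined
over $B$} if each $k\in K$ fails to be $j$-generic over
$B\cup(K\setminus\{k\})$ for at least two indices $j$. By Property \ref{gen},
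this means that an enumeration of $K$ satisfies a confined formula with
parameters in $B$. The set $B$ is \emph{closed} if it contains every set
confined over it. Let $\cl(B)$ be the union of the sets confined over $B$.

\begin{property}\label{closure}
The set $\cl(B)$ is closed and contains $B$. It is countable if $B$ is.
\end{property}

\begin{proof}
Each singleton of $B$ is confined over $B$, and a finite union of confined sets
is confined. If $K$ is confined over $\cl(B)$, the finitely many parameters
which show this lie in one set $K_0$ confined over $B$. Then $K\cup K_0$ is
confined over $B$. Countability follows from (A3).
\end{proof}

The following property plays the role of the infinite quantifier in (D3). It
lets us solve a constraint of one theory without creating new confined sets.

\begin{property}\label{extend}
Let $B$ be a countable closed subset of an $\aleph_1$-saturated model of $T^*$.
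Let $q(y)$ be a complete $L_i$-type over $B$ which contains $y\ne b$ for all
$b\in B$. Then $q$ has a realization $c$ such that $Bc$ is closed and $c$ is
$j$-generic over $B$ for every $j\ne i$.
\end{property}

\step{Proof, first part: the choice of $c$.}
Let $c_0$ be any realization of $q$. Consider the formulas
$\rho(\bar b,y,\bar z)$, confined in $\bar z$ and with parameters in $B$, in
which $y$ occurs only in the $i$-th component. For each of them, let $E_\rho$
be the set of vectors from $B$ which satisfy $\rho(\bar b,c_0,\bar z)$. It is
finite by (A3). We show that
\[
\Sigma(y)=q(y)\cup
\{\neg\exists\bar z\,(\rho\wedge\bar z\notin E_\rho):\rho\text{ as above}\}
\]
is finitely satisfiable.

Suppose that it is not. Then there is an $i$-family, with parameters in $B$,
whose instances cover the model. It consists of one formula $\neg\varphi(y)$,
with $\varphi\in q$ and $\bar z$ empty, and of formulas
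$\rho\wedge\bar z\notin E_\rho$, where the last condition is placed in the
$i$-th component. By (A4), finitely many instances cover the model. Take a
minimal finite cover, and let $K$ be the set of its entries.

We claim that $K$ is confined over $B$. Let $k\in K$ and
$X=B\cup(K\setminus\{k\})$. There is nothing to prove if $k\in B$, or if some
instance of the cover has two components of index different from $i$ which are
thin in the variable of $k$. In the remaining case, $k$ is not $j$-generic over
$X$ for some $j\ne i$, and in every instance of the cover which contains $k$,
the component $\gamma_l$ is thin in the variable of $k$.

Suppose that $k$ is $i$-generic over $X$. The disjunction of the formulas
$\gamma_l$ of the cover holds for all $y$. This is an $L_i$-statement about $k$
over $X$, so it remains true when $k$ is replaced by any $k'$ which is
$i$-generic over $X$. Given an element $e$, choose $k'$ $i$-generic over $Xe$.
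By thinness, the formulas $\gamma_l$ which now contain $k'$ are false at $e$.
So $e$ is covered by an instance which does not contain $k$. As $e$ is
arbitrary, this contradicts minimality. Hence $k$ is not $i$-generic over $X$,
and the claim follows.

Since $B$ is closed, $K\subseteq B$. Thus $c_0$ is covered by an instance with
entries in $B$. This contradicts either $\varphi\in q$ or the definition of
$E_\rho$. So $\Sigma$ is finitely satisfiable, and by saturation it has a
realization $c$.

\step{Proof, second part: the properties of $c$.}
By Property \ref{gen} and the definition of $\Sigma$, we have the following.
\begin{quote}
$(\dagger)$ Let $K$ be finite. Suppose that each $k\in K$ fails to be
$j$-generic over $B\cup(K\setminus\{k\})$ for two indices $j$, where for $j=i$
we allow $c$ as an additional parameter. Then $K\subseteq B$.
\end{quote}
The element $c$ is not $i$-generic over a set which contains it, and
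$c\notin B$. Applying $(\dagger)$ to $\{c\}$, we see that $c$ is $j$-generic
over $B$ for all $j\ne i$.

Suppose that $Bc$ is not closed. Removing the members of $Bc$ from a confined
set, we obtain a nonempty set $K$ which is confined over $Bc$ and disjoint from
it. Two cases arise.

If $c$ is not $j$-generic over $B\cup K$ for some $j\ne i$, then $(\dagger)$
applies to $Kc$. This is a contradiction.

Otherwise, let $j\ne i$ and $k\in K$. By the third point of Property
\ref{gen}, if $k$ is $j$-generic over $B\cup(K\setminus\{k\})$, it remains so
when $c$ is added to this set. The parameter $c$ is therefore needed only for
the index $i$. So $(\dagger)$ applies to $K$, again a contradiction.\qed

\medskip
We can now prove the main theorem.

\begin{theorem}\label{main}
Let $T_1,\dots,T_m$ be bounded theories with atoms in pairwise disjoint
countable signatures. Every formula is equivalent in $T^*$ to a wnfv Boolean
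combination of solved formulas. The theory $T^*$ is complete, and it
axiomatizes every free combination of $T_1,\dots,T_m$.
\end{theorem}

\step{Proof, first part: solved formulas determine the closure.}
Let $C$ and $C'$ be $\aleph_1$-saturated models of $T^*$. Suppose that
$\bar a\in C$ and $\bar a'\in C'$ satisfy the same solved formulas. Call a
partial map from $C$ to $C'$ \emph{pure} if it preserves all pure formulas.
Such a map is injective, and its inverse is pure.

Each finite subset of $\cl(\bar a)$ lies in a set $K$ confined over $\bar a$.
Any finite conjunction of pure formulas true of $\bar a$ and $K$ can be
strengthened to a confined formula true of them. The corresponding solved
formula holds at $\bar a'$. By saturation there is a pure map $g$, defined on
$\cl(\bar a)$, with $g(\bar a)=\bar a'$.

For each confined formula $\rho$, the map $g$ sends the solutions of
$\rho(\bar a,\bar z)$ injectively to solutions of $\rho(\bar a',\bar z)$. The
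two sets of solutions are finite by (A3). Exchanging the roles of $\bar a$ and
$\bar a'$ shows that they have the same size. Hence $g$ is a bijection from
$B=\cl(\bar a)$ onto $B'=\cl(\bar a')$.

\step{Proof, second part: one block of quantifiers.}
We show that $\bar a$ and $\bar a'$ agree on every formula
\begin{equation}\label{block}
\exists\bar y\,\Bigl(\alpha(\bar x,\bar y)\wedge
\bigwedge_l\neg\beta_l(\bar x,\bar y)\Bigr),
\end{equation}
where $\alpha$ is a conjunction of pure formulas and the $\beta_l$ are solved.

Let $\bar b$ be a witness for $\bar a$. Since $B$ is closed, no nonempty set of
entries of $\bar b$ outside $B$ is confined over $B$. We can therefore list
these entries as $c_1,\dots,c_r$, choosing the last one first, so that $c_t$ is
$j$-generic over $Bc_1\dots c_{t-1}$ for all $j$ other than some index $i_t$.

We extend $g$ to $c_1,\dots,c_r$ in this order, keeping it pure and keeping its
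image closed. At step $t$, transport by $g$ the $L_{i_t}$-type of $c_t$ over
$Bc_1\dots c_{t-1}$, and let $g(c_t)$ be the realization given by Property
\ref{extend}. The $L_{i_t}$-formulas are preserved by construction. For
$j\ne i_t$, the $L_j$-formulas are preserved because $c_t$ and $g(c_t)$ are
$j$-generic over the previous domain and the previous image.

Now $\alpha(\bar a',g(\bar b))$ holds. Suppose that some
$\beta_l(\bar a',g(\bar b))$ holds. Its witnesses form a set confined over the
image of $g$, so they lie in this image. Applying $g^{-1}$, we obtain
$\beta_l(\bar a,\bar b)$, a contradiction. Thus $\bar a'$ satisfies
(\ref{block}). The converse follows by symmetry.

\step{Proof, third part: conclusion.}
By Property \ref{sep}, each formula (\ref{block}) is equivalent in $T^*$ to a
wnfv Boolean combination of solved formulas. We extend this to all formulas by
induction. Flat formulas are pure, and the Boolean connectives cause no
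difficulty. For an existential quantifier, put its scope in disjunctive normal
form over solved formulas, distribute the quantifier, and move to the front the
quantifiers of the solved formulas which are not negated. Each disjunct then
has the form (\ref{block}).

Finally, consider a solved sentence $\exists\bar z\,\rho$. If $\bar z$ is not
empty, it is refuted by (A2). Otherwise it is a conjunction of pure sentences,
and the complete theories $T_i$ decide it. Every free combination is a model of
$T^*$, so $T^*$ is consistent and complete.\qed

\subsection{The algorithm of resolution}

\begin{corollary}\label{alg}
If the $T_i$ are bounded and effective, then $T^*$ is decidable, and the
Boolean combination of Theorem \ref{main} can be computed.
\end{corollary}

\begin{proof}
The theory $T^*$ is complete and recursively enumerable, hence decidable.
Thinness is decidable, so we can list the wnfv Boolean combinations of solved
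formulas until we meet one which is equivalent to the input.
\end{proof}

For decomposable components, the output can be brought close to that of
Theorem \ref{djthm}.

\begin{corollary}\label{exist}
Let the $T_i$ be decomposable, with models of at least two elements. Every
formula is equivalent in $T^*$ to a wnfv Boolean combination of existentially
quantified conjunctions of atomic formulas and disequations between variables.
This combination is computable if the decompositions are.
\end{corollary}

\begin{proof}
By Theorems \ref{decb} and \ref{main}, it suffices to treat a solved formula.
Apply Theorem \ref{djthm} to its components and distribute the disjunctions. We
may then assume that each component is a consistent conjunction of members of
the corresponding set $A'$ and of their negations.

Suppose that such a conjunction is thin in $z$. Then $z$ is free in one of its
positive members. Otherwise $\New z$ would merely delete some negative members
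and leave a consistent formula. That positive member is itself thin in $z$.
Our formula thus has the form $\exists\bar z(\alpha\wedge\neg\beta)$, where
$\beta$ is a disjunction of basic formulas, and $\alpha$ is a confined formula
made of $\dist(\bar z)$ and basic formulas. Let $n$ be the bound given by (A3)
for $\alpha$. By the usual counting argument, the formula is equivalent to
\[
\bigvee_{k=1}^n\Bigl(\exists^{\ge k}\bar z\,\alpha\;\wedge\;
\neg\exists^{\ge k}\bar z\,(\alpha\wedge\beta)\Bigr).
\]
Each counting formula here is a disjunction of existential formulas of the
required kind. All the steps are effective if the decompositions are
computable.
\end{proof}

\section{Combinations with trees}

Let $\TT$ be the theory of finite or infinite trees over an infinite set $F$ of
function symbols. Let $Ra$ be the theory of the rational numbers with
$+,-,0,1$, and $Eq$ the theory of an infinite set. These three theories are
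decomposable, with computable decompositions \citep[Sections 3.4 and 5.3]{dj}.
For $\TT$, the set $\Psi$ contains $\exists\bar y\,u=f\bar y$ for each
nonconstant $f\in F$. The values of such a symbol are therefore not atoms
of $\TT$.

\subsection{Trees and additive rational numbers}

Let $f\in F$ be unary. By Corollary \ref{alg}, the free combination of $Ra$ and
$\TT$ is decidable.

\begin{example}
The formula $\exists xz\,(x\ne z\wedge v=x+z\wedge z=f(x))$ is solved, since
each equation is thin in both $x$ and $z$. Taken alone, either equation leaves
$x$ arbitrary. Together they leave it a bounded number of values.

The sentence $\exists xz\,(x=z+z\wedge z=f(x))$ is false. Indeed, it is refuted
by (A2) both in the case $x\ne z$ and in the case $x=z$.
\end{example}

\begin{property}\label{strict}
Every decomposable theory whose models have at least two elements is the theory
of a free combination of decomposable theories. The theory of the free
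combination of $Ra$ and $\TT$, with a unary symbol in $F$, is not decomposable.
\end{property}

\begin{proof}
In the free model of $Eq$ every element is an atom. Hence the free model of $T$
is a free combination of $T$ and $Eq$.

In the combination of $Ra$ and $\TT$, the values of $f$ are atoms of $Ra$ by
(C1), so they are linearly independent. Let $a,b,c$ be distinct. The formula
$\exists w\,(y=f(x)+f(w))$ defines $\{a,b\}$ when $y=f(a)+f(b)$, and $\{a,c\}$
when $y=f(a)+f(c)$. For any choice of the set $A$, it is equivalent to a basic
formula. So the second point of Theorem \ref{decb} fails.
\end{proof}

\subsection{Boundedness is necessary}

\begin{theorem}\label{sharp}
Let $T_1$ be an effective theory with atoms whose signature is disjoint from
$F$. Suppose that $F$ contains a binary symbol. A free combination of $T_1$ and
$T_2=\TT$ has a decidable theory if and only if $T_1$ is bounded.
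\end{theorem}

\begin{proof}
Corollary \ref{alg} gives one direction. For the other, let
$\theta(\bar x,\bar y,z)$ be thin in $z$, with $\Lambda_n(\theta)$ true for all
$n$. Let $f$ be binary, and put
$t(\bar y,e)=f(e,f(y_1,\dots f(y_r,e)\dots))$. This term is injective. Its
values lie outside $H_2$, so they lie in $H_1$ and are not generators. Consider
\[
\mu(\bar x,e)\;=\;\exists\bar yz\,\Bigl(z=t(\bar y,e)\wedge
\bigwedge_l z\ne y_l\wedge\theta(\bar x,\bar y,z)\Bigr).
\]
We show that the sets $P_{\bar a}=\{e:\mu(\bar a,e)\}$ are exactly the finite
subsets of $D$.

Let $\bar b$ and $h$ witness $\mu(\bar a,e)$. Suppose that $h\in\supp_1(b)$ for
an entry $b$ of $\bar b$. Since $b\ne h$, we have $b\notin H_1$. Hence
$h\prec b$ and $b\in H_2$. But $b$ is $L_2$-definable from $h$, so (F1) gives
$b\in\supp_2(h)$, that is, $b\prec h$. This contradicts (C3). Thus
$h\notin\supp_1(\bar b)$, and thinness gives $h\in\supp_1(\bar a)$. Since $h$
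determines $e$, the set $P_{\bar a}$ is finite.

Conversely, let $e_1,\dots,e_n$ be distinct. We choose witnesses for
$\Lambda_n(\theta)$ from left to right. By (F2), choose $\bar b_j$ so that its
$1$-support consists of generators and of some of $h_1,\dots,h_{j-1}$. Put
$h_j=t(\bar b_j,e_j)$. This atom is not a generator and differs from the
preceding $h_l$. So it lies outside the $1$-support of all the previous
choices, and by (F1) it is a valid value for $z_j$. Finally, choose $\bar a$ so
that its $1$-support consists of generators and of some of $h_1,\dots,h_n$.
Each $e_j$ belongs to $P_{\bar a}$. By the preceding paragraph, no other
element does.

We can therefore quantify over finite sets and, using $f$ to code pairs, over
finite binary relations. The existence of a finite model of a sentence with one
binary relation is then expressible in $D$. This problem is undecidable by
Trakhtenbrot's theorem.
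\end{proof}

With Example \ref{skolem}, this gives a version of the undecidability found by
\citet{treinen} for an associative and commutative symbol. The theorem shows
that, among effective theories with atoms, the coding of finite sets is the
only obstacle.

\subsection{Terms modulo equations}

\begin{theorem}\label{equ}
Let $E_1,\dots,E_m$ be sets of identities in pairwise disjoint signatures, none
of which implies $x=y$. Suppose that the $E_i$-free algebra on a countably
infinite set has a stable theory, and that its theory with constants for the
free generators is decidable. Then the $(E_1\cup\dots\cup E_m)$-free algebra on
a countably infinite set has a decidable first-order theory.
\end{theorem}

\begin{proof}
Let $M$ be one of the given algebras and $H=\{h_1,h_2,\dots\}$ its set of free
generators. The pair $(M,H)$ is symmetric. For each formula $\varphi(\bar x,z)$
there is a $k$ such that
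\[
M\models\neg\exists\bar x\,\Bigl(\bigwedge_{j\le k}\varphi(\bar x,h_j)\wedge
\bigwedge_{k<j\le2k}\neg\varphi(\bar x,h_j)\Bigr),
\]
for otherwise permutations of $H$ would give $\varphi$ the order property. Such
a $k$ can be found by search. By symmetry, for each $\bar a$, either fewer than
$k$ atoms satisfy $\varphi(\bar a,z)$ or fewer than $k$ falsify it. Its value
outside $\supp(\bar a)$ is therefore its majority value at
$h_1,\dots,h_{2k-1}$.

Expand $M$ by a predicate for each relation defined with the ordinary
quantifiers and the quantifier ``for all but finitely many atoms''. These
relations are invariant under the permutations of $H$. By induction and the
preceding paragraph, each has a computable first-order definition in $M$ with
atoms as parameters; parameters introduced earlier are treated as part of
$\bar x$. The expansion is thus symmetric, stable and decidable, and it
satisfies (F1) effectively. It is bounded by Property \ref{stab}. By Corollary
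\ref{alg}, a free combination $D$ of these expansions has a decidable theory.

It remains to see that the algebra underlying $D$ is free on the generators of
$D$. It satisfies all the identities. By symmetry, each $a\notin H_i$ is the
value of an $L_i$-term in members of $\supp_i(a)$ and generators of $D$; fix
such a term. By (C3), the generators generate $D$. Given a map from the
generators into a model of $\bigcup_iE_i$, extend it to a map $\pi$ on $D$ by
recursion on $\prec$, using the chosen terms. For each $i$, the map $\pi$
agrees with the $L_i$-homomorphism which extends its restriction to $H_i$.
Hence $\pi$ is a homomorphism.
\end{proof}

\begin{corollary}
Let $F$ be a computable set of free function symbols which contains infinitely
many constants. The first-order theory of ground terms over $F\cup\{+,-,0\}$,
modulo the laws of abelian groups, is decidable. The same holds if we add the
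law $x+x=0$ of exclusive or.
\end{corollary}

\begin{proof}
Absolutely free algebras are stable \citep{bel} and decidable \citep{malcev},
also with named generators, which are simply further constants. Abelian groups
are stable, and their formulas reduce effectively to Boolean combinations of
existentially quantified linear systems and of sentences about their invariants
\citep{prest}. For the free abelian group and the free group of exponent two of
countable rank, these are decided at the generators by linear algebra over
$\mathbb Z$ and $\mathbb Z/2\mathbb Z$. So Theorem \ref{equ} applies.

A given sentence omits infinitely many constants of $F$. Once these are removed
from the signature, they act as free generators. The ground term algebra and
the free algebra of Theorem \ref{equ} then become isomorphic, so they agree on
the sentence.
\end{proof}

\section{Discussion and conclusion}

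We have extended the completeness and resolution theorem for decomposable
theories to their free combinations, and more generally to free combinations of
bounded theories. The three quantifiers of a decomposition have counterparts in
the proof. The quantifier $\exists?$ becomes the bound of Property
\ref{finite}. The infinite quantifier and $\exists!$ are both absorbed in
Property \ref{extend}, where an element is chosen in one theory and is generic
in all the others. For effective theories with atoms, Theorem \ref{sharp} shows
that boundedness cannot be weakened if combinations with trees are to remain
decidable.

Our procedure relies on the enumeration of proofs, and we claim no complexity
bound for it. It cannot be elementary in general, since the theory of trees is
not \citep{vor}. It would be useful to replace it by rewriting rules in the
style of \citet{dj}.

Three restrictions also remain. The signatures are disjoint. Cycles are allowed
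inside a component, as in $\TT$, but (C3) excludes cycles which pass through
two components. Finally, the proof of Property \ref{cover} uses infinitely many
generators, so we leave open the case of ground terms over a finite signature.

\begin{thebibliography}{99}

\bibitem[Baader and Schulz(1998)]{bs}
Baader, F. and Schulz, K.~U. 1998. Combination of constraint solvers for free
and quasi-free structures. Theoretical Computer Science 192, 107--161.

\bibitem[Belegradek(1988)]{bel}
Belegradek, O.~V. 1988. Model theory of locally free algebras (in Russian).
Trudy Instituta Matematiki (Novosibirsk) 8, 3--25.

\bibitem[Comon(1993)]{comon}
Comon, H. 1993. Complete axiomatizations of some quotient term algebras.
Theoretical Computer Science 118, 167--191.

\bibitem[Comon et~al.(1994)]{chj}
Comon, H., Haberstrau, M. and Jouannaud, J.-P. 1994. Syntacticness,
cycle-syntacticness, and shallow theories. Information and Computation 111,
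154--191.

\bibitem[De~Bondt et~al.(2024)]{dfv}
De Bondt, B., Farah, I. and Vignati, A. 2024. Saturation of reduced products.
arXiv:2401.12539.

\bibitem[Djelloul(2007)]{dj}
Djelloul, K. 2007. Decomposable theories. Theory and Practice of Logic
Programming 7(5). arXiv:cs/0607065, whose numbering we follow.

\bibitem[Djelloul and Dao(2006)]{dd}
Djelloul, K. and Dao, T. 2006. Complete first-order axiomatization of the
M-extended trees. 20th Workshop on Logic Programming, 111--119.

\bibitem[Djelloul et~al.(2008)]{ddf}
Djelloul, K., Dao, T. and Fr\"uhwirth, T. 2008. Theory of finite or infinite
trees revisited. Theory and Practice of Logic Programming 8(4).
arXiv:0706.4323.

\bibitem[Erd\H{o}s and Rado(1960)]{er}
Erd\H{o}s, P. and Rado, R. 1960. Intersection theorems for systems of sets.
Journal of the London Mathematical Society 35, 85--90.

\bibitem[Gabbay and Pitts(2002)]{gp}
Gabbay, M.~J. and Pitts, A.~M. 2002. A new approach to abstract syntax with
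variable binding. Formal Aspects of Computing 13, 341--363.

\bibitem[Hall(1943)]{hall}
Hall, M. 1943. Projective planes. Transactions of the American Mathematical
Society 54, 229--277.

\bibitem[Hodges(1993)]{hodges}
Hodges, W. 1993. Model Theory. Cambridge University Press.

\bibitem[Hrushovski(1992)]{hru}
Hrushovski, E. 1992. Strongly minimal expansions of algebraically closed
fields. Israel Journal of Mathematics 79, 129--151.

\bibitem[Hyttinen and Paolini(2021)]{hp}
Hyttinen, T. and Paolini, G. 2021. First-order model theory of free projective
planes. Annals of Pure and Applied Logic 172.

\bibitem[Jia et~al.(2026)]{jkk}
Jia, Y., Koh, H.~T. and Khoussainov, B. 2026. Almost free algebras: from the
word problem to elimination of quantifiers. arXiv:2604.23967.

\bibitem[Kepser(1998)]{kepser}
Kepser, S. 1998. Negation in combining constraint systems. Frontiers of
Combining Systems 2 (FroCoS'98).

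\bibitem[Maher(1988)]{maher}
Maher, M. 1988. Complete axiomatizations of the algebras of finite, rational
and infinite trees. Proceedings of LICS 1988, 348--357.

\bibitem[Malcev(1971)]{malcev}
Malcev, A. 1971. Axiomatizable classes of locally free algebras of various
types. In The Metamathematics of Algebraic Systems, North-Holland, 262--281.

\bibitem[Prest(1988)]{prest}
Prest, M. 1988. Model Theory and Modules. Cambridge University Press.

\bibitem[Rybina and Voronkov(2001)]{rv}
Rybina, T. and Voronkov, A. 2001. A decision procedure for term algebras with
queues. ACM Transactions on Computational Logic 2(2), 155--181.

\bibitem[Treinen(1992)]{treinen}
Treinen, R. 1992. A new method for undecidability proofs of first order
theories. Journal of Symbolic Computation 14, 437--457.

\bibitem[Vorobyov(1996)]{vor}
Vorobyov, S. 1996. An improved lower bound for the elementary theories of
trees. Proceedings of CADE-13, LNAI 1104, 275--287.

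\bibitem[Winkler(1975)]{winkler}
Winkler, P. 1975. Model-completeness and Skolem expansions. In Model Theory and
Algebra, Lecture Notes in Mathematics 498, 408--463.

\bibitem[Zaiser and Ong(2020)]{zo}
Zaiser, F. and Ong, C.-H.~L. 2020. The extended theory of trees and algebraic
(co)datatypes. arXiv:2005.06659.

\end{thebibliography}
\end{document}
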